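\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\ \Alph{subsection}.}{0.5em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
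\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Us}{\mathcal{U}_s}
\newcommand{\Un}{\mathcal{U}_n}
\newcommand{\CC}{\mathbb{C}}

\title{The General Replacement Theorem:\\
A Least-Squares Proof and the Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thornton's \emph{General Replacement Theorem} asserts that the outer product of one noisy observation, averaged over a finite group, reveals the signal and noise subspaces at high signal-to-noise ratio (SNR). We give a short proof by least squares: the estimated subspace fits the observed orbit at least as well as the true subspace does, and one triangle inequality turns this into an error bound. The argument needs no concentration inequality, eigenvalue gap estimate, or perturbation theorem, and it gives mean squared error $O(1/\mathrm{SNR})$ with an explicit constant. Parts (i)--(iii) of the theorem are proved as originally stated. Part (iv), subspace consistency, is false in its printed generality, as a three-sensor example shows. Our proof establishes it whenever the orbit of the signal spans the signal subspace. This holds automatically, for almost every signal, in the full-rank setting for which the theorem was intended. A separate argument determines every case in which part (iv) is true and proves it in each of them.
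\end{abstract}

\medskip\noindent\textbf{Index Terms}: Algebraic diversity, group-averaged estimator, subspace estimation, single snapshot, least squares, orbit matrix, cyclic vector.

\section{Introduction}\label{sec:intro}

\noindent\textbf{H}ow can one vector determine a subspace of dimension $K>1$? If the subspace is invariant under a known group, then it contains the whole orbit of each of its vectors, and one orbit may span it. When the vector is observed in noise, its orbit lies near the subspace, and the natural estimate is the $K$-dimensional subspace that fits the orbit best.

That best fit is the leading eigenspace of the group-averaged estimator used in Thornton's theory of algebraic diversity~\cite{thornton,principles}. The main theorem of~\cite{thornton}, the General Replacement Theorem, states that this eigenspace is consistent. The argument given there locates the expected signal energy among the isotypic components, separates the eigenvalues of the expected estimator, and invokes a matrix Hoeffding inequality to pass to the estimator itself. We replace those three steps by a comparison of two residuals for the observation at hand.

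\subsection{Contributions}

\begin{enumerate}
\item \textbf{A Least-Squares Proof} (Theorem~\ref{thm:main}): We prove parts (i)--(iii) of the replacement theorem, together with a deterministic inequality that gives part (iv) when the signal orbit spans the signal subspace.

\item \textbf{Full-Rank Estimators} (Corollary~\ref{cor:full}): We show that the spanning condition holds for almost every signal if the estimator can have full rank. This includes all transitive permutation groups and their unitary conjugates.

\item \textbf{Exact Range of Validity} (Example~\ref{ex:counter}, Theorem~\ref{thm:exact}): We disprove the unrestricted form of part (iv) and give necessary and sufficient conditions for it.
\end{enumerate}

\subsection{Notation}

We write $(\cdot)^H$ for the adjoint, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. Projectors are orthogonal. The circular complex Gaussian law with mean zero and covariance $\boldsymbol{\Sigma}$ is $\mathcal{CN}(\zero,\boldsymbol{\Sigma})$. Sums over $g$ run through a finite group $G$ with identity $e$.

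\subsection{Organization}

Section~\ref{sec:framework} fixes the model, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:exact}, on which that proof does not depend, treats signals whose orbit fails to span. Section~\ref{sec:discussion} compares the proof with the original, and Section~\ref{sec:conclusion} summarizes.

\subsection{Related Work}

\textbf{Algebraic diversity.} The model and the four-part statement come from~\cite[Sec.~III]{thornton}. We know of no other proof or correction of that statement. No result of~\cite{thornton} is used below.

\textbf{Group-symmetric covariance estimation.} Shah and Chandrasekaran~\cite{shah} studied the group average of a sample covariance, including its block structure and convergence rates. Soloveychik, Trushin, and Wiesel~\cite[Lemma~1]{soloveychik} computed the almost-sure rank of the average from one observation. The rank facts behind Corollary~\ref{cor:full} and Example~\ref{ex:counter} also follow from their formula, although we verify them directly.

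\textbf{Group frames.} In frame theory our orbit matrix is a synthesis operator, the estimator is a frame operator, and a signal whose orbit spans is a cyclic vector~\cite{eldar,iverson}. The factorization~\eqref{eq:orbit} is standard there.

\textbf{Least squares and subspace perturbation.} The best-fit property of leading eigenvectors is classical~\cite{eckart,fan}; we reprove the needed case in one line. Bounding an estimator's error by comparing its fit with that of the truth is a familiar statistical device, applied to principal subspaces by Vu and Lei~\cite{vulei}, among others. Bounds of the same type as~\eqref{eq:bound} can be obtained from the $\sin\Theta$ theorems of Davis and Kahan~\cite{daviskahan} and Wedin~\cite{wedin}. We claim no new perturbation theory. Our contribution is the reduction of the replacement theorem to this elementary comparison and the determination of when the theorem holds.

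\section{Mathematical Framework}\label{sec:framework}

\subsection{Signal Model}

As in~\cite{thornton}, we observe $\bx=\bs+\bn\in\CC^M$, where $\bn\sim\mathcal{CN}(\zero,\sigma^2\bI)$ is independent of $\bs$. The signal lies in a subspace $\Us$ of dimension $K$, with $1\le K<M$, and $\bR_s=E[\bs\bs^H]$ has rank $K$. Its kernel is thus the noise subspace $\Un=\Us^\perp$. The projectors onto $\Us$ and $\Un$ are $\bP_s$ and $\bP_n$, and $\mathrm{SNR}=\|\bs\|^2/(M\sigma^2)$.

\subsection{The Estimator and Its Error}

Let $\rho:G\to U(M)$ be a unitary representation. An \emph{isotypic component} of $\rho$ is the sum of all irreducible subspaces of one isomorphism type. The space $\CC^M$ is the direct sum of these components~\cite[Sec.~2.6]{serre}; we need this only to say what the blocks in part (ii) are.

\begin{definition}[Orbit Matrix]
For $\by\in\CC^M$, let $\bT_{\by}$ be the matrix with columns $|G|^{-1/2}\rho(g)\by$, $g\in G$. The \emph{group-averaged estimator} is
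\begin{equation}\label{eq:orbit}
\bF_G(\by)=\frac1{|G|}\sum_g\rho(g)\by\by^H\rho(g)^H=\bT_{\by}\bT_{\by}^H .
\end{equation}
\end{definition}

The map $\by\mapsto\bT_{\by}$ is linear, and $\|\bT_{\by}\|_F=\|\by\|$.

\begin{definition}[Subspace Error]
Let $\bv_1,\dots,\bv_M$ be orthonormal eigenvectors of $\bF_G(\bx)$ with eigenvalues $\mu_1\ge\dots\ge\mu_M\ge0$. Let $\hat\bP_s$ project onto the span of the first $K$, and put $\hat\bP_n=\bI-\hat\bP_s$. The \emph{subspace error} $\varepsilon=\varepsilon(\bx)\ge0$ is given by
\begin{equation}\label{eq:error}
\varepsilon^2=\sum_{k\le K}\|\bP_n\bv_k\|^2=\sum_{k>K}\|\bP_s\bv_k\|^2 .
\end{equation}
If eigenvalues tie, we take an eigenbasis that maximizes $\varepsilon$.
\end{definition}

Both sums equal $K-\Tr(\hat\bP_s\bP_s)=\frac12\|\hat\bP_s-\bP_s\|_F^2$. So $\varepsilon\to0$ says precisely that the two estimated subspaces converge to $\Us$ and $\Un$.

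\subsection{Conditions for Subspace Recovery}

The first two conditions are those of~\cite{thornton}.

\begin{condition}[Signal Equivariance]\label{cond:inv}
Every $\rho(g)$ maps $\Us$ onto itself.
\end{condition}

\begin{condition}[Noise Ergodicity]\label{cond:noise}
Every $\rho(g)\bn$ has the law of $\bn$.
\end{condition}

By unitarity, Condition~\ref{cond:noise} is automatic, and Condition~\ref{cond:inv} implies that each $\rho(g)$ preserves $\Un$ and commutes with $\bP_s$ and $\bP_n$. The invariant subspace in Condition~1 of~\cite{thornton} has to be read as $\Us$: allowing any invariant subspace that contains $\bs$ would admit $\CC^M$ and impose nothing.

The third condition is absent from~\cite{thornton}. For $\bs\in\Us$, put
\[
\beta(\bs)=\min\{\|\bT_{\bs}^H\bu\|:\bu\in\Us,\ \|\bu\|=1\}.
\]

\begin{condition}[Orbit Spanning]\label{cond:span}
The vectors $\rho(g)\bs$ span $\Us$; equivalently, $\beta(\bs)>0$.
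\end{condition}

\section{The General Replacement Theorem}\label{sec:main}

\begin{theorem}[General Replacement Theorem, corrected]\label{thm:main}
Under Conditions~\ref{cond:inv} and~\ref{cond:noise}:
\begin{enumerate}
\item[(i)] \textbf{(Decomposition)} $\bF_G(\bx)=\bF_G(\bs)+\bF_G(\bn)+\mathbf{C}_{sn}$ with $E[\mathbf{C}_{sn}]=\zero$.

\item[(ii)] \textbf{(Signal concentration)} The matrix
\[
\bar\bR_s:=E[\bF_G(\bs)]=\frac1{|G|}\sum_g\rho(g)\bR_s\rho(g)^H
\]
has kernel $\Un$. It is block diagonal over the isotypic components, with at most $K$ nonzero blocks.

\item[(iii)] \textbf{(Noise uniformity)} $E[\bF_G(\bn)]=\sigma^2\bI$.

\item[(iv)] \textbf{(Subspace consistency)} For every $\bs\in\Us$ and every $\bn\in\CC^M$,
\begin{equation}\label{eq:bound}
\beta(\bs)\,\varepsilon(\bx)\le2\|\bn\| .
\end{equation}
Hence, if $\bs$ satisfies Condition~\ref{cond:span},
\begin{equation}\label{eq:mse}
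E[\varepsilon(\bx)^2\mid\bs]\le\frac{4\|\bs\|^2}{\beta(\bs)^2}\cdot\frac1{\mathrm{SNR}},
\end{equation}
and the estimated subspaces converge to $\Us$ and $\Un$ as $\sigma\to0$ or as $\bs$ is scaled up.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (i).} Substituting $\bT_{\bx}=\bT_{\bs}+\bT_{\bn}$ in~\eqref{eq:orbit} gives $\mathbf{C}_{sn}=\bT_{\bs}\bT_{\bn}^H+\bT_{\bn}\bT_{\bs}^H$, and $E[\bT_{\bn}\mid\bs]=\zero$.

\textit{Part (ii).} The formula is the expectation of~\eqref{eq:orbit}. Each summand is positive semidefinite with kernel $\rho(g)\Un=\Un$, so $\bar\bR_s$ has kernel $\Un$ and rank $K$. Reindexing the sum shows that $\bar\bR_s$ commutes with $\rho$. On an irreducible subspace it is zero or injective, its kernel being invariant, so the image is zero or an isomorphic copy. Thus $\bar\bR_s$ preserves each isotypic component, and rank $K$ allows at most $K$ nonzero blocks.

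\textit{Part (iii).} Each summand has expectation $\rho(g)\,\sigma^2\bI\,\rho(g)^H=\sigma^2\bI$.

\textit{Part (iv).} The estimated subspace leaves no larger a residual than the true one, since by~\eqref{eq:error}
\begin{align*}
&\|\bP_n\bT_{\bx}\|_F^2-\|\hat\bP_n\bT_{\bx}\|_F^2\\
&\quad=\sum_{k\le K}\mu_k\|\bP_n\bv_k\|^2-\sum_{k>K}\mu_k\|\bP_s\bv_k\|^2\\
&\quad\ge\mu_K\varepsilon^2-\mu_K\varepsilon^2=0 .
\end{align*}
The columns of $\bT_{\bs}$ lie in $\Us$. Therefore $\bP_n\bT_{\bx}=\bP_n\bT_{\bn}$, and $\|\bT_{\bs}^H\bv_k\|\ge\beta(\bs)\|\bP_s\bv_k\|$ for each $k$. Squaring the latter and summing over $k>K$ gives the first step of
\begin{align*}
\beta(\bs)\,\varepsilon\le\|\hat\bP_n\bT_{\bs}\|_F
&\le\|\hat\bP_n\bT_{\bx}\|_F+\|\hat\bP_n\bT_{\bn}\|_F\\
&\le\|\bP_n\bT_{\bn}\|_F+\|\hat\bP_n\bT_{\bn}\|_F\\
&\le2\|\bn\| .
\end{align*}
This is~\eqref{eq:bound}, and $E\|\bn\|^2=M\sigma^2$ gives~\eqref{eq:mse}.
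\end{proof}

The replacement theorem is presented in~\cite{thornton} as a statement about estimators that reach full rank from one snapshot. For those, Condition~\ref{cond:span} excludes only a null set.

\begin{corollary}[Full-Rank Estimators]\label{cor:full}
Assume Condition~\ref{cond:inv}, and suppose $\bF_G(\by)$ is nonsingular for some $\by$. Then Lebesgue-almost every $\bs\in\Us$ satisfies Condition~\ref{cond:span}. In particular, if $\bs$ has a density on $\Us$ and $\bz\sim\mathcal{CN}(\zero,\bI)$, then $\varepsilon(\bs+\sigma\bz)\to0$ almost surely as $\sigma\to0$.
\end{corollary}

\begin{proof}
The matrix $\bT_{\bP_s\by}=\bP_s\bT_{\by}$ has rank $K$. So some $K\times K$ minor of $\bT_{\bs}$ is a nonzero polynomial in $\bs\in\Us$, and it vanishes only on a null set. Off that set the orbit spans $\Us$, and~\eqref{eq:bound} applies.
\end{proof}

\begin{remark}[Groups Covered]
A transitive permutation group has $\bF_G(\mathbf{e}_1)=\bI/M$, where $\mathbf{e}_1$ is the first coordinate vector. The corollary therefore covers the cyclic, dihedral, and symmetric groups acting on $M$ samples, and their unitary conjugates, such as the chirp-adapted groups of~\cite{thornton}. For any group, every nonzero $\bs$ satisfies Condition~\ref{cond:span} when $\Us$ is irreducible, and in particular when $K=1$.
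\end{remark}

\begin{remark}[The Expected Estimator]\label{rem:mean}
By parts (i)--(iii), $E[\bF_G(\bx)]=\bar\bR_s+\sigma^2\bI$. Its $K$ leading eigenvectors span $\Us$ and the others span $\Un$. For the expected estimator, subspace recovery is thus exact at every noise level, without Condition~\ref{cond:span}.
\end{remark}

\section{The Exact Range of Validity}\label{sec:exact}

\subsection{Why a Correction Is Needed}

Part (iv) is asserted in~\cite{thornton} under Conditions~\ref{cond:inv} and~\ref{cond:noise} alone. In that form it is false.

\begin{example}[Three Sensors and a Reflection]\label{ex:counter}
Let $G=\mathbb{Z}_2$ reverse the coordinates of $\CC^3$. Let $\Us=\{(a,b,a)^T\}$, so that $K=2$, and let $\bs\sim\mathcal{CN}(\zero,\bP_s)$. Both conditions hold, and the population covariance even commutes with the group. The reflection is $\bP_s-\bP_n$, so
\[
\bF_G(\bx)=(\bP_s\bx)(\bP_s\bx)^H+(\bP_n\bx)(\bP_n\bx)^H .
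\]
Both terms are almost surely nonzero. The estimated signal subspace then contains the whole line $\Un$, and $\varepsilon=1$ for every $\sigma>0$.
\end{example}

\subsection{Necessary and Sufficient Conditions}

Fix $\bs\in\Us$ and let $\bz\sim\mathcal{CN}(\zero,\bI)$. Call the estimator \emph{consistent at} $\bs$ if $\varepsilon(\bs+\sigma\bz)\to0$ in probability as $\sigma\to0$. Let $r=\max_{\by}\rank\bF_G(\by)$. Some $r\times r$ minor of $\bT_{\by}$ is a nonzero polynomial in $\by$, so $\bF_G(\bx)$ has rank $r$ almost surely for each $\sigma>0$.

Let $\mathcal{A}=\spn\{\rho(g):g\in G\}$. This space is closed under products and adjoints, and its elements commute with $\bP_n$. Consider the property that every linear relation in the orbit of $\bs$ also holds throughout $\Un$:
\begin{equation}\label{eq:rel}
\bA\in\mathcal{A},\quad\bA\bs=\zero\quad\Longrightarrow\quad\bP_n\bA=\zero .
\end{equation}

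\begin{theorem}[Consistency Characterization]\label{thm:exact}
Under Conditions~\ref{cond:inv} and~\ref{cond:noise}:
\begin{enumerate}
\item[(i)] If $r<K$, the estimator is consistent at no $\bs$.
\item[(ii)] If $r>K$, it is consistent at $\bs$ if and only if Condition~\ref{cond:span} holds.
\item[(iii)] If $r=K$, it is consistent at $\bs$ if and only if Condition~\ref{cond:span} or property~\eqref{eq:rel} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (i).} The kernel of $\bF_G(\bx)$ has dimension greater than $M-K$, so it contains a unit vector of $\Us$. This vector can serve as $\bv_M$, whence $\varepsilon\ge1$.

For the other parts, Condition~\ref{cond:span} is sufficient by Theorem~\ref{thm:main}. We need two further facts.

\textit{Consistency without Condition~\ref{cond:span} implies~\eqref{eq:rel}.} Choose a unit vector $\bu\in\Us$ with $\bT_{\bs}^H\bu=\zero$. Let $\bA\in\mathcal{A}$ satisfy $\bA\bs=\zero$, and choose a coefficient vector $\ba$ such that $\bA\by=\bT_{\by}\ba$ for all $\by$. For $\bx=\bs+\sigma\bz$ we have $\bT_{\bx}^H\bu=\sigma\bT_{\bP_s\bz}^H\bu$ and $\bT_{\bx}\ba=\sigma\bA\bz$. Also, $\hat\bP_n\bT_{\bx}$ has operator norm $\sqrt{\mu_{K+1}}\le\sqrt{\mu_K}$. Hence
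\begin{align*}
\sqrt{\mu_K}\,\|\hat\bP_s\bu\|&\le\|\bT_{\bx}^H\bu\|\le\sigma\|\bP_s\bz\|,\\
\sigma\|\hat\bP_n\bA\bz\|&=\|\hat\bP_n\bT_{\bx}\ba\|\le\sqrt{\mu_K}\,\|\ba\| .
\end{align*}
Multiply the second line by $\|\hat\bP_s\bu\|$, apply the first, and cancel $\sigma$:
\[
\|\hat\bP_s\bu\|\,\|\hat\bP_n\bA\bz\|\le\|\ba\|\,\|\bP_s\bz\| .
\]
By consistency, $\hat\bP_s\to\bP_s$ almost surely along some sequence $\sigma_j\to0$. Thus $\|\bP_n\bA\bz\|\le\|\ba\|\|\bP_s\bz\|$ for almost every $\bz$, and by continuity for every $\bz$. Taking $\bz\in\Un$ gives $\bP_n\bA=\bP_n\bA\bP_n=\zero$.

\textit{Property~\eqref{eq:rel} keeps the range of $\bF_G(\bx)$ near $\Us$.} Let $\mathcal{J}=\{\bA\in\mathcal{A}:\bP_n\bA=\zero\}$, and let $\mathcal{J}^\perp$ be its Frobenius-orthogonal complement in $\mathcal{A}$. If $\bA\in\mathcal{J}$ and $\bB\in\mathcal{J}^\perp$, then $\bA\bA^H\bB\in\mathcal{J}$, so
\[
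\|\bA^H\bB\|_F^2=\Tr(\bB^H\bA\bA^H\bB)=0
\]
and $\bA\bx\perp\bB\bx$. By~\eqref{eq:rel}, the map $\bB\mapsto\bB\bs$ is injective on $\mathcal{J}^\perp$, so $\|\bB\bs\|\ge c\|\bB\|_F$ there for some $c>0$. Every $\bv$ in the range of $\bF_G(\bx)$ has the form $(\bA+\bB)\bx$ with such $\bA$ and $\bB$. If $\|\bn\|<c/2$, then $\|\bv\|\ge\|\bB\bx\|\ge(c/2)\|\bB\|_F$, and therefore
\begin{equation}\label{eq:range}
\|\bP_n\bv\|=\|\bB\bP_n\bn\|\le\frac{2\|\bn\|}{c}\,\|\bv\| .
\end{equation}

\textit{Part (ii).} Suppose the estimator is consistent and Condition~\ref{cond:span} fails. Then~\eqref{eq:rel} holds. By~\eqref{eq:range}, $\bP_s$ is injective on the range of $\bF_G(\bx)$ whenever $\|\bn\|<c/2$. This event has positive probability, so $r\le K$, a contradiction.

\textit{Part (iii).} Necessity is the first fact above. Conversely, assume~\eqref{eq:rel}. Since $r=K$, the vectors $\bv_1,\dots,\bv_K$ almost surely lie in the range of $\bF_G(\bx)$. Then~\eqref{eq:range} gives $\varepsilon\le2\sqrt K\|\bn\|/c$ whenever $\|\bn\|<c/2$, which proves consistency.
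\end{proof}

\begin{remark}[The Boundary Case]
Theorem~\ref{thm:main} thus covers every consistent case except some in which the $M-K$ trailing eigenvalues vanish identically. Such cases exist. Let $\mathbb{Z}_2$ act by $\diag(1,1,-1)$, and take $\Us=\spn\{\mathbf{e}_1,\mathbf{e}_3\}$ and $\bs=\mathbf{e}_1$. Then $r=K=2$ and~\eqref{eq:rel} holds, while Condition~\ref{cond:span} fails. Here the noise supplies the missing direction $\mathbf{e}_3$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{What Has Been Simplified}

Parts (i) and (iii) are the same computations as in~\cite{thornton}. Part (ii) needs only a rank count and the elementary half of Schur's lemma, which is proved in place. The main saving is in part (iv). Its proof uses the spectral theorem and the triangle inequality, and it is independent of parts (i)--(iii). It does not even use the group law: any finite family of unitaries preserving $\Us$ would do. Probability enters once, through $E\|\bn\|^2$. A proof through a $\sin\Theta$ theorem would need that theorem and control of the relevant spectral gap, whereas~\eqref{eq:bound} is obtained directly for noise of any size.

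\subsection{The Concentration Step}

The argument in~\cite{thornton} relies on the estimate $\|\bF_G(\bx)-E[\bF_G(\bx)]\|_F=O(\|\bx\|^2/\sqrt{|G|})$, which is not part of the theorem's statement. The summands of $\bF_G(\bx)$ are functions of a single vector, so Hoeffding's independence hypothesis fails, and the estimate is false in general. If the $N$th roots of unity act as scalars, then $\bF_G(\bx)=\bx\bx^H$ for every $N$. Remark~\ref{rem:mean} and Example~\ref{ex:counter} show further that the expectation can have the correct eigenspaces while the estimator almost surely does not.

\subsection{Cyclic Shifts}

For cyclic shifts, Condition~\ref{cond:inv} says that $\Us$ is spanned by $K$ columns of the unitary Fourier matrix. Then $\beta(\bs)$ is the smallest modulus among the corresponding $K$ Fourier coefficients of $\bs$. Condition~\ref{cond:span} asks only that each of the $K$ frequencies be present in the snapshot.

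\section{Conclusion}\label{sec:conclusion}

The leading eigenspace of the group-averaged estimator is the least-squares fit to the observed orbit. Comparing this fit with the true subspace gives $\beta(\bs)\,\varepsilon(\bx)\le2\|\bn\|$, and with it the General Replacement Theorem at an explicit rate. The one added hypothesis is that the signal orbit spans the signal subspace. It holds for almost every signal when the estimator has full rank, and it is necessary whenever the rank of the estimator exceeds $K$.

\end{document}
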